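\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smoothed Kinetic Sampler for Doubly Intractable Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference for energy-based models is doubly intractable: the likelihood contains a normalizing constant that cannot be evaluated, and samplers learn about it by simulating from the model. With $n$ observations, $d$ parameters and condition number $\kappa$, the best high-accuracy guarantee known to us requires $\widetilde O(\kappa nd)$ simulated observations per posterior draw. We propose a smoothed kinetic sampler that absorbs the simulation noise into a persistent velocity. For sub-Gaussian scores, it uses $\widetilde O(\kappa n+\sqrt{\kappa nd}+\kappa\sqrt d)$ simulations on strongly log-concave posteriors and $\widetilde O(\kappa n+\kappa\sqrt{nd})$ under a log-Sobolev inequality, with polylogarithmic dependence on the accuracy. We also prove that every sampler based on simulated scores needs $\Omega(\kappa n+\sqrt{\kappa nd})$ of them. Hence the simulation complexity is $\widetilde\Theta(n+\sqrt{nd})$ for well-conditioned posteriors, and it is $\widetilde\Theta(\kappa n)$ for every $\kappa$ when $n\ge d$. The upper bound applies to any stochastic gradient oracle with sub-Gaussian noise.
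\end{abstract}

\section{Introduction}
Markov random fields, exponential random graphs and other energy-based models specify a distribution only up to a constant \cite{park}:
\[
p_\theta(dz)=\frac{e^{G(\theta,z)}\,\nu(dz)}{Z(\theta)},\qquad Z(\theta)=\int e^{G(\theta,z)}\,\nu(dz),\qquad \theta\in\R^d .
\]
Bayesian inference from $n$ independent observations requires sampling from
\begin{equation}\label{eq:target}
\pi_V(d\theta)\propto e^{-V(\theta)}d\theta,\qquad V(\theta)=f(\theta)+n\log Z(\theta),
\end{equation}
where the known function $f$ collects the prior and the energies of the data. The function $Z$ is unavailable, but one can simulate from the model. One \emph{simulation} at $\theta$ draws a fresh $z\sim p_\theta$ and returns $\nabla_\theta G(\theta,z)$, whose mean is $\nabla\log Z(\theta)$. Each simulation usually requires a Markov chain of its own, so their number is the natural measure of cost.

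Existing methods use many simulations. First, the exchange algorithm \cite{murray} and related methods \cite{moller} simulate a whole data set for each Metropolis step, and with random-walk proposals they take many short steps. Second, noisy Langevin methods \cite{alquier,dmm} are biased, and their cost is polynomial in the inverse accuracy. Third, the high-accuracy method of \cite{ccdr} pays for the squared norm of the gradient noise, which grows linearly in $d$. Table~\ref{tab} gives the resulting bounds.

\begin{table}[t]
\centering\small
\caption{Simulations needed for total variation error $\epsilon$, up to logarithmic factors. SLC means strongly log-concave and LSI means log-Sobolev inequality. The first two rows specialize general stochastic gradient bounds to Eq.~\eqref{eq:target}.}\label{tab}
\begin{tabular}{l|c|c}
\toprule
\textbf{Algorithms} & \textbf{Assumption} & \textbf{Simulation Complexity}\\
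\midrule
Stochastic gradient Langevin \cite{dmm} & SLC & $\kappa nd/\epsilon^2$\\
Stochastic proximal sampler \cite{ccdr} & LSI & $\kappa nd$\\
AKS (Theorem~\ref{thm:upper}(a)) & SLC & $\kappa n+\sqrt{\kappa nd}+\kappa\sqrt d$\\
AKS (Theorem~\ref{thm:upper}(b)) & LSI & $\kappa n+\kappa\sqrt{nd}$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & SLC & $\kappa n+\sqrt{\kappa nd}$\\
\bottomrule
\end{tabular}
\end{table}

The product $nd$ has a statistical explanation. Already in a Gaussian location model, it takes order $nd$ simulations to \emph{learn} the posterior to constant error in total variation. However, a sampler only has to produce one point with the right law, and the simulation noise may supply part of its randomness. We therefore ask:

\medskip
\noindent\textbf{How many simulations does one accurate draw from a doubly intractable posterior require?}
\medskip

Going below $nd$ is difficult because the algorithm must remove the bias caused by noise whose law is unknown and changes with $\theta$. Piecewise deterministic samplers remove this bias exactly \cite{bps,zigzag,pakman}. But the bouncy particle sampler needs order $d$ events to decorrelate the log-density of a Gaussian \cite{bkr}, and $L^2$ convergence bounds lose another factor of $d$ from a cold start.

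We address both obstacles with a smoothed target and a new jump rule. Our contributions are the following.
\begin{itemize}[leftmargin=20pt]
\item \textbf{Algorithmic contribution:} We propose the Anchored Kick Sampler (\textbf{AKS}). A Gaussian anchor near the current point carries a noisy gradient that drives the motion. Small random kicks to the velocity correct this gradient exactly. The algorithm has no Metropolis step and does not estimate the noise covariance.
\item \textbf{Theoretical contribution:} We prove that the underlying process contracts relative entropy at a universal rate, and we deduce the upper bounds in Table~\ref{tab}. Our lower bound matches them up to logarithmic factors when $n\ge\min\{\kappa,\sqrt d\}$ in the SLC case, and when $n\ge d$ in the LSI case.
\end{itemize}

\section{Related Work}
\subsection{Doubly Intractable and Stochastic Gradient Sampling}Samplers for Eq.~\eqref{eq:target} are surveyed in \cite{park}, and the ergodicity of the exchange algorithm is studied in \cite{wang}. The closest complexity result is due to Chen, Chewi, Daskalakis and Rakhlin \cite{ccdr}, who showed that light-tailed stochastic gradients allow polylogarithmic dependence on $1/\epsilon$. Their tail assumption is weaker than ours. The lower bound of \cite{cbl} concerns oracles constrained only through their total variance, which may then lie in a single direction. Our noise is controlled in every direction.

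Compensating gradient noise by friction goes back to \cite{sghmc}, and \cite{das} exploits the near-Gaussianity of the noise to improve low-accuracy bounds. Sample amplification \cite{amplification} is another setting in which generating samples is easier than learning their law. With exact gradients, subpolynomial dependence on $d$ is now possible; see \cite{guo} and its references. Theorem~\ref{thm:lower} rules this out for simulated scores.

\subsection{Smoothing and Kinetic Techniques}
Augmenting the target with a Gaussian anchor is the basis of the proximal sampler \cite{lst,ccsw}. The boomerang sampler \cite{boomerang} combines harmonic motion with jumps for the residual force. Exact velocity-jump processes that interpolate between bounces and Hamiltonian motion were developed in \cite{mrz}. Our kicks are of this kind, and are designed so that their mean effect is bounded and Lipschitz in the velocity.

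Our entropy argument builds on the idea of Lu \cite{lu}, who treated underdamped Langevin dynamics by pairing the velocity with the optimal transport displacement of the position. We derive the required inequality for jump processes from \cite{fathi}, without regularity assumptions on the densities. The analysis of our initialization follows \cite{dmm}.

\section{Method}
\subsection{Doubly Smoothed Target}\label{sec:normal}
The core algorithm solves the following \emph{normalized problem}. The target is $\pi\propto e^{-U}$, where $U$ is $1$-strongly convex with $L$-Lipschitz gradient and minimizer $x_\star$. A query at $x$ returns a fresh $g\sim P_x$, where $P$ is a measurable kernel such that
\begin{equation}\label{eq:noise}
\E g=\nabla U(x),\qquad \E e^{\ip{u}{g-\nabla U(x)}}\le e^{\sigma^2|u|^2/2}\quad\text{for all }u\in\R^d .
\end{equation}
If $V$ is strongly convex, rescaling Eq.~\eqref{eq:target} gives this form. Otherwise, an outer proximal sampler reduces the problem to potentials of the form $V(\theta)+\frac{3\beta}{2}|\theta-p|^2$, where $\beta$ is the smoothness of $V$. These have condition number $2$.

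The second smoothing acts at a much finer scale. Set
\begin{equation}\label{eq:lambda}
\Lambda=\sigma^2+\sigma\sqrt d+4L\sqrt d,\qquad h=1/\Lambda .
\end{equation}
We attach to $x$ a velocity $v$, an anchor $y$, and a noisy gradient $c$ drawn at the anchor. With $\gamma=\cN(0,I_d)$, the extended target is
\begin{equation}\label{eq:mu}
\mu=\pi(dx)\,\gamma(dv)\,\cA_x(dy,dc),\qquad \cA_x(dy,dc)=\cN(x,hI_d)(dy)\,P_y(dc).
\end{equation}
Since $c$ is drawn at $y$, its unknown law does not enter the conditional distribution of $(x,v)$ given $(y,c)$.

\subsection{Proposed Algorithm}
The \emph{ideal process} $(x_t,v_t,y_t,c_t)$ has three components.

\emph{Flow.} Between jumps, $(y,c)$ is fixed and $(x,v)$ is a harmonic oscillator:
\begin{equation}\label{eq:flow}
\dot x=v,\qquad \dot v=-c-(x-y)/h .
\end{equation}

\emph{Refreshments.} The pair $(y,c)$ is redrawn from $\cA_x$ at rate $\Lambda$. The velocity is redrawn from $\gamma$ at rate $1$.

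\emph{Kicks.} A kick with mark $\Delta=g-c$ occurs with intensity $r(v,\Delta)P_x(dg)$, where
\begin{equation}\label{eq:rate}
r(v,\Delta)=\Lambda+|\Delta|+2\ip{v}{\Delta}_+ .
\end{equation}
A kick with $\Delta=0$ does nothing. Otherwise, put $e=\Delta/|\Delta|$, $s=\ip ve$, $q=1+\Lambda/|\Delta|$ and $\Psi_q(t)=qt+t|t|/2$. Draw $E\sim\mathrm{Exp}(1)$ and update
\begin{equation}\label{eq:kick}
s'=\Psi_q^{-1}\big(\Psi_q(s)-E\big),\qquad v\leftarrow v+(s'-s)e .
\end{equation}

We generate the kicks by thinning. At each time $t_k=kh$, we query a pilot gradient $\hat g_k\sim P_{x_{t_k}}$. On $[t_k,t_{k+1})$, we use the envelope
\begin{equation}\label{eq:env}
\bar r_t=r(v_t,\hat g_k-c_t)+L(1+2|v_t|)\,|x_t-x_{t_k}|+\ell\sigma(\sqrt d+|v_t|).
\end{equation}
Algorithm~\ref{alg} combines this process with a short Langevin initialization.

\begin{algorithm}[ht]
\caption{Anchored Kick Sampler (AKS)}\label{alg}
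\begin{algorithmic}[1]
\REQUIRE A point $\bar Y_0$ with $|\bar Y_0-x_\star|\le R$, a time $T\ge1$, and $\ell\ge1$.
\STATE Set $k_0=\lceil3\Lambda\log(1+2R^2+2d)\rceil$. Draw $k_1$ uniformly from $\{k_0+1,\dots,k_0+\lceil\Lambda\rceil\}$.
\FOR{$k=1,\dots,k_1$}
\STATE Draw $Y_k\sim\cN(\bar Y_{k-1},2hI_d)$ and $g_k\sim P_{Y_k}$. Set $\bar Y_k=Y_k-hg_k$.
\ENDFOR
\STATE Set $x_0=Y_{k_1}$. Draw $v_0\sim\gamma$ and $(y_0,c_0)\sim\cA_{x_0}$.
\STATE Run the flow and the refreshments until time $T$. At rate $\bar r_t$, query $g\sim P_{x_t}$ and apply Eq.~\eqref{eq:kick} with probability $\min\{1,r(v_t,g-c_t)/\bar r_t\}$.
\RETURN $x_T$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\subsection{Assumptions}
Throughout, $C$ denotes a universal constant that may change from line to line.

\begin{assumption}\label{as:smooth}
The function $f$ is differentiable, and $\nabla V$ is $\beta$-Lipschitz.
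\end{assumption}

\begin{assumption}\label{as:score}
For all $\theta,u\in\R^d$,
\[
\E_{z\sim p_\theta}\exp\ip{u}{\nabla_\theta G(\theta,z)-\nabla\log Z(\theta)}\le\exp\Big(\frac{\beta|u|^2}{2n}\Big).
\]
\end{assumption}

The scale $\beta/n$ is that of the Fisher information of one observation. In an exponential family, $G$ is linear in $\theta$, and the left side equals $\exp(A(\theta+u)-A(\theta)-\ip{\nabla A(\theta)}{u})$ with $A=\log Z$. The assumption then follows from $n\nabla^2A\preceq\beta I$.

\begin{assumption}\label{as:iso}
For some $0<\alpha\le\beta$, one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $V$ is $\alpha$-strongly convex, and we are given a point within distance $R/\sqrt\alpha$ of its minimizer.
\item $\KL(\rho\|\pi_V)\le\frac1{2\alpha}\E_\rho|\nabla\log\frac{d\rho}{d\pi_V}|^2$ for all $\rho$, and we are given a sample from a law $\rho_0$ with $\KL(\rho_0\|\pi_V)\le H_0$.
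\end{enumerate}
\end{assumption}

\begin{definition}
The condition number is $\kappa=\beta/\alpha$. An \emph{$\epsilon$-sampler} returns a point whose law is within $\epsilon$ of $\pi_V$ in total variation, where the law is taken over the simulations and the internal randomness. Its \emph{cost} is its worst-case expected number of simulations.
\end{definition}

\subsection{Convergence Rate}
\begin{theorem}\label{thm:decay}
In the normalized problem, the ideal process preserves $\mu$, and its law $\mu_t$ at time $t$ satisfies
\[
\KL(\mu_t\|\mu)\le2e^{-t/C}\,\KL(\mu_0\|\mu).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:score} hold, and let $0<\epsilon\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{as:iso}(a), there is an $\epsilon$-sampler of cost at most
\[
C\big(\kappa n+\sqrt{\kappa nd}+\kappa\sqrt d\big)\log^{3/2}\frac{\kappa nd(2+R)}{\epsilon}.
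\]
\item Under Assumption~\ref{as:iso}(b), there is an $\epsilon$-sampler of cost at most
\[
C\kappa\big(n+\sqrt{nd}\big)\log^{5/2}\frac{\kappa nd(2+H_0)}{\epsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $n,d\ge1$ and $0<\alpha\le\beta$. Consider an algorithm that knows $f$ and accesses the model only through simulations. Suppose it is a $\frac1{10}$-sampler for every model satisfying Assumptions~\ref{as:smooth}, \ref{as:score} and~\ref{as:iso}(a) with $R=10^3d$. Then its cost is at least
\[
C^{-1}\big(\kappa n+\sqrt{\kappa nd}\big).
\]
The bound $C^{-1}\kappa n$ holds even if the algorithm knows $G$ and observes each $z$, so that only $\nu$ is unknown.
\end{theorem}

The hard instances also satisfy Assumption~\ref{as:iso}(b) with $H_0=O(d^2)$. Comparing the two theorems gives the following.

\begin{corollary}
Up to logarithmic factors, the optimal cost is $\kappa n+\sqrt{\kappa nd}$ for strongly log-concave posteriors with $n\ge\min\{\kappa,\sqrt d\}$. Under either form of Assumption~\ref{as:iso}, it is $n+\sqrt{nd}$ when $\kappa=O(1)$, and it is $\kappa n$ when $n\ge d$.
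\end{corollary}

\begin{remark}
\textbf{(Number of synthetic data sets.)} When $n\ge d$, one posterior draw costs $\widetilde O(\kappa)$ synthetic data sets of size $n$. This improves the bound obtained from \cite{ccdr} by a factor of $d$. For a single observed field ($n=1$), the improvement is a factor of $\sqrt d$.
\end{remark}

\begin{remark}
\textbf{(General stochastic gradients.)} The upper bound uses only Eq.~\eqref{eq:noise}. The proofs show that the normalized problem can be solved with $\widetilde O(\sigma^2+\sigma\sqrt d+L\sqrt d)$ queries, and that it requires $\Omega(\sigma^2+\sigma\sqrt d)$ queries when $\sigma\ge1$.
\end{remark}

\begin{remark}
\textbf{(Approximate simulators.)} Our samplers have a deterministic budget that is polynomial in $\kappa$, $n$, $d$, $1/\epsilon$ and the logarithm of the initial error. By a union bound, it suffices that each simulation have total variation error $\epsilon$ divided by this budget. This adds at most $\epsilon$ to the final error.
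\end{remark}

Appendix~\ref{app:sketch} outlines the argument, and Appendices~\ref{app:kick}--\ref{app:lower} contain the proofs.

\section{Conclusion}
We determined the simulation complexity of doubly intractable sampling, up to logarithmic factors, for well-conditioned posteriors and for posteriors with at least as many observations as parameters. Two questions remain open. Our bounds do not match when $\kappa$ is large and $n$ is small. Also, the lower bound $\sqrt{\kappa nd}$ applies to algorithms that see only simulated scores. Algorithms that use the whole function $G(\cdot,z)$, or that are restricted to exponential families, might do better when $n<d$.

\begin{thebibliography}{99}\small
\bibitem{alquier} P.~Alquier, N.~Friel, R.~Everitt, A.~Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \emph{Stat. Comput.}, 2016.
\bibitem{amplification} B.~Axelrod, S.~Garg, V.~Sharan, G.~Valiant. Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
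\bibitem{zigzag} J.~Bierkens, P.~Fearnhead, G.~Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.}, 2019.
\bibitem{boomerang} J.~Bierkens, S.~Grazzi, K.~Kamatani, G.~Roberts. The boomerang sampler. \emph{ICML}, 2020.
\bibitem{bkr} J.~Bierkens, K.~Kamatani, G.~Roberts. High-dimensional scaling limits of piecewise deterministic sampling algorithms. \emph{Ann. Appl. Probab.}, 2022.
\bibitem{bps} A.~Bouchard-C\^ot\'e, S.~Vollmer, A.~Doucet. The bouncy particle sampler. \emph{J. Amer. Statist. Assoc.}, 2018.
\bibitem{cbl} N.~Chatterji, P.~Bartlett, P.~Long. Oracle lower bounds for stochastic gradient sampling algorithms. \emph{Bernoulli}, 2022.
\bibitem{ccdr} F.~Chen, S.~Chewi, C.~Daskalakis, A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{sghmc} T.~Chen, E.~Fox, C.~Guestrin. Stochastic gradient Hamiltonian Monte Carlo. \emph{ICML}, 2014.
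\bibitem{ccsw} Y.~Chen, S.~Chewi, A.~Salim, A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{das} A.~Das, D.~Nagaraj, A.~Raj. Utilising the CLT structure in stochastic gradient based sampling. \emph{COLT}, 2023.
\bibitem{dmm} A.~Durmus, S.~Majewski, B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{JMLR}, 2019.
\bibitem{fathi} M.~Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. \emph{Electron. Commun. Probab.}, 2018.
\bibitem{guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
\bibitem{lst} Y.~T.~Lee, R.~Shen, K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{lu} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.
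\bibitem{moller} J.~M{\o}ller, A.~Pettitt, R.~Reeves, K.~Berthelsen. An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. \emph{Biometrika}, 2006.
\bibitem{mrz} P.~Monmarch\'e, M.~Rousset, P.-A.~Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. \emph{Stoch. PDE: Anal. Comput.}, 2023.
\bibitem{murray} I.~Murray, Z.~Ghahramani, D.~MacKay. MCMC for doubly-intractable distributions. \emph{UAI}, 2006.
\bibitem{pakman} A.~Pakman, D.~Gilboa, D.~Carlson, L.~Paninski. Stochastic bouncy particle sampler. \emph{ICML}, 2017.
\bibitem{park} J.~Park, M.~Haran. Bayesian inference in the presence of intractable normalizing functions. \emph{J. Amer. Statist. Assoc.}, 2018.
\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{wang} G.~Wang. On the theoretical properties of the exchange algorithm. \emph{Bernoulli}, 2022.
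\end{thebibliography}

\appendix
\section{Proof Sketch}\label{app:sketch}
For a law of $(x,v,y,c)$, let $H$ be its relative entropy with respect to $\mu$. The chain rule gives $H=K_x+K_v+K_a$, where
\begin{gather*}
K_x=\KL(\law(x)\|\pi),\qquad K_v=\E\,\KL(\law(v\mid x)\|\gamma),\\
K_a=\E\,\KL(\law(y,c\mid x,v)\|\cA_x).
\end{gather*}
We also write $\cD=K_v+\Lambda K_a$ and $w(Y)=\frac12W_2^2(\law(Y),\pi)$.

\paragraph{Kick Analysis.} Appendix~\ref{app:kick} shows that $\mu$ is invariant. It also shows that the mean force given the position is $-\nabla U$, up to an error of mean square $C\cD$.

\paragraph{Entropy Analysis.} Appendix~\ref{app:entropy} proves two inequalities in the sense of distributions:
\[
\frac{dH}{dt}\le-\cD,\qquad \frac{d^2}{dt^2}w(x_t)\le-H+C\cD .
\]

\paragraph{Final Proof.} Since $0\le w(x_t)\le H$, these inequalities force $H$ to halve in constant time. Appendix~\ref{app:upper} proves this and shows that one unit of time costs $\widetilde O(\Lambda)$ queries.

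\paragraph{Standard Facts.} Let $\Ent$ denote differential entropy, shifted by a constant so that $\KL(\law(Y)\|\gamma)=\frac12\E|Y|^2-\Ent(Y)$. Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. Facts (F1) and (F2) follow from the Donsker--Varadhan inequality and standard sub-Gaussian estimates. All laws below have finite second moments.
\begin{enumerate}[label=(F\arabic*)]
\item If $\|\varphi\|_{\psi_2(\rho)}\le K$, then $|\E_{\rho'}\varphi-\E_\rho\varphi|\le CK\sqrt{\KL(\rho'\|\rho)}$.
\item If $\E_\rho e^{\ip u\zeta}\le e^{\tau^2|u|^2/2}$ for all $u$, then $\E_\rho e^{|\zeta|^2/(4\tau^2)}\le2^{d/2}$. Hence $\||\zeta|\|_{\psi_2(\rho)}\le C\tau\sqrt d$ and $\E_{\rho'}|\zeta|^2\le4\tau^2(d+\KL(\rho'\|\rho))$.
\item A log-Sobolev inequality for $\rho$ with constant $\alpha$ implies $W_2^2(\rho',\rho)\le\frac2\alpha\KL(\rho'\|\rho)$. It holds if $\rho$ is $\alpha$-strongly log-concave \cite{villani}.
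\item If $\rho$ is centered, then $W_2^2(\rho,\rho')\le2\KL(\rho\|\gamma)+2\KL(\rho'\|\gamma)$ \cite{fathi}. Equivalently, $\E\ip Y{Y'}\ge\Ent(Y)+\Ent(Y')$ whenever $\E Y=0$ and $(Y,Y')$ is an optimal coupling.
\item If $\rho_h=\rho*\cN(0,2hI)$ and $\Ent(\pi)$ is finite, then $2h(\Ent(\pi)-\Ent(\rho_h))\le W_2^2(\rho,\pi)-W_2^2(\rho_h,\pi)$ \cite{dmm}.
\item The proximal sampler draws $p\sim\cN(\theta,\eta I)$ and then draws the next point from the density proportional to $e^{-V-|\cdot-p|^2/(2\eta)}$. Under Assumption~\ref{as:iso}(b), each round multiplies $\KL(\cdot\|\pi_V)$ by at most $(1+\alpha\eta)^{-2}$ \cite{ccsw}.
\end{enumerate}

\section{Kick Lemmas}\label{app:kick}
Let $\phi$ be the standard normal density. Note that $r(v,\Delta)=|\Delta|(q+2s_+)$ when $\Delta\ne0$.

\begin{lemma}\label{lem:1d}
Fix $q\ge1$ and let $s$ jump to $s'$ as in Eq.~\eqref{eq:kick}, at rate $q+2s_+$. Put $D=s-s'$ and $a_q(s)=1-(q+2s_+)\E D$.
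\begin{enumerate}[label=(\roman*)]
\item If $s$ has density $\phi$, then the gain minus the loss of density at $t$ is $-t\phi(t)$.
\item $(q+2s_+)\E D\le6$ and $(q+2s_+)\E D^2\le36$.
\item $|a_q|\le5$, $a_q$ is $(24/q)$-Lipschitz, and $\int a_q\phi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $s$, the point $s'$ has density $(q+|t|)e^{\Psi_q(t)-\Psi_q(s)}$ on $t<s$. Since $(\phi e^{-\Psi_q})'(s)=-(q+2s_+)\phi(s)e^{-\Psi_q(s)}$, the gain at $t$ is
\[
(q+|t|)e^{\Psi_q(t)}\int_t^\infty(q+2s_+)\phi(s)e^{-\Psi_q(s)}ds=(q+|t|)\phi(t).
\]
Subtracting the loss $(q+2t_+)\phi(t)$ proves (i).

The average of $|t|$ over $[s-u,s]$ is at least $\max\{|s|-u/2,\,u/4\}\ge|s|/3$. Thus $\Pr(D>u)\le e^{-(q+|s|)u/3}$, and
\[
\E D\le\frac3{q+|s|},\qquad \E D^2\le\frac{18}{(q+|s|)^2}.
\]
This proves (ii) and $|a_q|\le5$.

Write $m(s)=\E D=\int_{-\infty}^se^{\Psi_q(t)-\Psi_q(s)}dt$. The density of $s'$ integrates to one, so
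\[
m'(s)=1-(q+|s|)m(s)=\int_{-\infty}^s(|t|-|s|)e^{\Psi_q(t)-\Psi_q(s)}dt .
\]
Hence $|m'(s)|\le\frac12\E D^2\le9/(q+|s|)^2$, and $|a_q'|\le2m+2(q+|s|)|m'|\le24/q$. Finally, integrating (i) against $t$ gives $-\int(q+2s_+)m(s)\phi(s)ds=-1$, that is, $\int a_q\phi=0$.
\end{proof}

\begin{lemma}\label{lem:inv}
The ideal process does not explode and preserves $\mu$. The same holds without the refreshments.
\end{lemma}

\begin{proof}
The refreshments are Gibbs updates for $\mu$ at independent Poisson times. It therefore suffices to fix $(y,c)$ and omit them. We have
\[
\E_{g\sim P_x}|\Delta|\le L|x-x_\star|+|c|+\sigma\sqrt d .
\]
By Lemma~\ref{lem:1d}(ii), the kicks add variation to $v$ at expected rate at most $6\E|\Delta|$. Gr\"onwall's inequality, applied up to exit times from balls, shows that $(x,v)$ stays bounded on bounded time intervals. The total kick rate $\lambda(x,v)$ is locally bounded, so there is no explosion.

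Under $\mu$, the density of $(x,v)$ given $(y,c)$ is
\[
p(x,v)\propto\exp\big(-U(x)-|x-y|^2/(2h)-|v|^2/2\big).
\]
The flow preserves volume, and along it $\frac d{dt}p=-\ip v{\nabla U(x)-c}p$. Let $Jp$ be the gain of density from kicks. Applying Lemma~\ref{lem:1d}(i) in the direction of each mark gives
\[
Jp-\lambda p=-\ip v{\E\Delta}p=-\ip v{\nabla U(x)-c}p .
\]
Thus $\frac d{dt}p=Jp-\lambda p$ along the flow. Let $Q_t$ transport densities along the flow with killing at rate $\lambda$. Integration gives $p=Q_tp+\int_0^tQ_{t-s}Jp\,ds$. Iterating this identity shows that $p$ dominates the law at time $t$ of the process started from $p$, restricted to any bounded number of kicks. By non-explosion, $p$ dominates the whole law. Both have mass one, so they are equal.
\end{proof}

A mark $\Delta$ contributes $(a_q(s)-1)\Delta$ to the drift of $v$. Adding the flow and the velocity refreshment, the total drift of $v$ is
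\begin{equation}\label{eq:force}
F=-\nabla U(x)+\frac{y-x}h-v+B,\qquad B=\E_{g\sim P_x}[a_q(s)\Delta].
\end{equation}

\begin{lemma}\label{lem:force}
For every law with $H<\infty$, we have $\E\big|\E[F\mid x]+\nabla U(x)\big|^2\le C\cD$.
\end{lemma}

\begin{proof}
Let $\bar B(x,v)$ be the average of $B$ over $(y,c)\sim\cA_x$, and split
\[
F+\nabla U(x)=\underbrace{(y-x)/h+B-\bar B}_{T_1}+\underbrace{\bar B-v}_{T_2}.
\]
Eq.~\eqref{eq:lambda} gives $\sigma^2\le\Lambda$ and $L^2hd\le\Lambda$.

For $T_1$, fix $(x,v)$ and a unit vector $u$. Since $|a_q|\le5$,
\[
|\ip uB|\le5\big(\sigma+L|y-x|+|\ip u{c-\nabla U(y)}|\big).
\]
Under $\cA_x$, the variable $\ip u{T_1}$ is therefore centered, with $\psi_2$-norm at most $C(h^{-1/2}+\sigma+L\sqrt{hd})\le C\sqrt\Lambda$. Apply (F1), maximize over $u$, and average over $(x,v)$. This gives $\E|\E[T_1\mid x,v]|^2\le C\Lambda K_a$.

For $T_2$, fix $x$, and draw $g\sim P_x$ and $(y,c)\sim\cA_x$ independently. The law of $\Delta$ does not depend on $v$, and $\E\ip u\Delta^2\le2\sigma^2+L^2hd\le3\Lambda$ for every unit $u$. Lemma~\ref{lem:1d}(iii) gives $\int\bar B(x,v)\gamma(dv)=0$. Since $q|\Delta|\ge\Lambda$, it also gives
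\[
|\ip u{\bar B(x,v)-\bar B(x,v')}|\le\frac{24}\Lambda\E\big[|\ip{v-v'}\Delta|\,|\ip u\Delta|\big]\le72|v-v'|.
\]
So $\ip u{T_2}$ is a $73$-Lipschitz function of $v$ with mean zero under $\gamma$. Gaussian concentration and (F1) give $\E|\E[T_2\mid x]|^2\le CK_v$. Jensen's inequality completes the proof.
\end{proof}

\section{Entropy Lemmas}\label{app:entropy}
From now on, $H(t)$, $\cD(t)$ and the other quantities refer to $\mu_t$, and $H(0)<\infty$.

\begin{lemma}\label{lem:diss}
For $0\le t\le t'$, we have $\int_t^{t'}\cD(s)\,ds\le H(t)-H(t')$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:inv} and data processing, relative entropy is nonincreasing, with or without refreshments. By the chain rule, redrawing $(y,c)$ lowers it by $K_a$. Redrawing $v$ lowers it by $\E\,\KL(\law(v\mid x,y,c)\|\gamma)\ge K_v$.

Let $\mu_{t,s}$ be $\mu_t$ evolved for time $s$ without refreshments. Condition on the time and type of the first refreshment after $t$. Convexity of relative entropy yields
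\[
H(t+\delta)\le H(t)-\int_0^\delta e^{-(\Lambda+1)s}\,\cD(\mu_{t,s})\,ds .
\]
The functional $\cD$ is weakly lower semicontinuous, because relative entropy is jointly so and $x\mapsto\cA_x$ is continuous in total variation. As $\mu_{t,s}\to\mu_t$ weakly, we get $H'(t)\le-\cD(t)$ wherever $H$ is differentiable. A nonincreasing function satisfies $H(t')-H(t)\le\int_t^{t'}H'$, which proves the claim.
\end{proof}

For a random vector $Y$ with a density, let $Y^*\sim\pi$ be its image under the optimal transport map to $\pi$. By Brenier's theorem, this map is the gradient of a convex function and gives the unique optimal coupling \cite{villani}.

\begin{lemma}\label{lem:static}
Suppose $(x,v)$ has $K_x+K_v<\infty$. As $\delta\downarrow0$,
\[
w(x+\delta v)\le w(x)+\delta\,\E\ip{x-x^*}v+\frac{\delta^2}2\big(2K_v+\Ent(x)-\Ent(\pi)+o(1)\big).
\]
\end{lemma}

\begin{proof}
Let $\bar v=\E[v\mid x]$, $\tilde v=v-\bar v$, and $Y_b=x+\delta\bar v+b\tilde v$ for $0\le b\le\delta$. Coupling $Y_0$ with $x^*$ gives
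\begin{equation}\label{eq:y0}
w(Y_0)\le w(x)+\delta\,\E\ip{x-x^*}v+\tfrac12\delta^2\E|\bar v|^2 .
\end{equation}
For $b>0$, the vector $Y_b$ has a density. The Lipschitz function $b'\mapsto w(Y_{b'})$ lies below $\frac12\E|Y_{b'}-Y_b^*|^2$, with equality at $b'=b$. Hence, for almost every $b$,
\begin{equation}\label{eq:db}
\frac d{db}w(Y_b)=\E\ip{Y_b-Y_b^*}{\tilde v}=b\big(\E|\tilde v|^2-\E\ip{\tilde v}{Y_b^*/b}\big).
\end{equation}
Given $x$, the vector $\tilde v$ is centered, and $Y_b^*/b$ is the gradient of a convex function of $\tilde v$. This pair is therefore conditionally optimal, and (F4) gives
\[
\E\ip{\tilde v}{Y_b^*/b}\ge\Ent(v\mid x)+\Ent(Y_b^*\mid x)-d\log b .
\]
Since $Y_b^*$ is a function of $Y_b$, data processing for mutual information gives
\[
\Ent(\pi)-\Ent(Y_b^*\mid x)=I(x;Y_b^*)\le I(x;Y_b)=\Ent(Y_b)-\Ent(v\mid x)-d\log b .
\]
Substituting both bounds into Eq.~\eqref{eq:db}, we obtain
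\[
\frac d{db}w(Y_b)\le b\big(\E|\tilde v|^2-2\Ent(v\mid x)+\Ent(Y_b)-\Ent(\pi)\big).
\]
As $\delta\to0$, $Y_b\to x$ in $L^2$ uniformly in $b$. Lower semicontinuity of $\KL(\cdot\|\gamma)$ then gives $\sup_b\Ent(Y_b)\le\Ent(x)+o(1)$. Integrate over $b$, add Eq.~\eqref{eq:y0}, and use $\E|\bar v|^2+\E|\tilde v|^2-2\Ent(v\mid x)=2K_v$.
\end{proof}

\begin{lemma}\label{lem:second}
For every nonnegative $\chi\in C_c^\infty(0,\infty)$,
\[
\int\chi''(t)\,w(x_t)\,dt\le\int\chi(t)\big(-H(t)+C\cD(t)\big)dt .
\]
\end{lemma}

\begin{proof}
In this proof, constants in $O(\cdot)$ may depend on the instance and on $H(0)$, but not on $t$. The measure $\mu$ has sub-Gaussian tails and $H(t)\le H(0)$. So the state and the drift $F_t$ in Eq.~\eqref{eq:force} are bounded in $L^2$. By Lemma~\ref{lem:1d}(ii), the predictable quadratic variation of $v_t-\int_0^tF_sds$ grows at rate at most $36\E_g|\Delta|+|v_t|^2+d$. This process is therefore an $L^2$ martingale. Setting $\varrho=x_{t+\delta}-x_t-\delta v_t$, we get
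\begin{equation}\label{eq:rem}
\E|\varrho|^2=O(\delta^3),\qquad \E\ip\xi\varrho=\int_0^\delta(\delta-s)\,\E\ip\xi{F_{t+s}}\,ds
\end{equation}
for every square-integrable function $\xi$ of the state at time $t$.

Write $\omega(t)=w(x_t)$, which is locally Lipschitz. We have $\omega(t')\le\frac12\E|x_{t'}-x_t^*|^2$, with equality at $t'=t$. Hence $\omega'(t)=\E\ip{x_t-x_t^*}{v_t}$ almost everywhere. Together with Eq.~\eqref{eq:rem}, the same bound shows that
\[
q_\delta(t)=\frac2{\delta^2}\big(\omega(t+\delta)-\omega(t)-\delta\omega'(t)\big)
\]
is bounded above, uniformly in $t$ and $\delta\le1$.

Next let $Y_\delta=x_t+\delta v_t$. The pairs $(x_t,Y_\delta^*)$ have fixed marginals, and their transport costs tend to the optimum. By uniqueness, they converge in law to $(x_t,x_t^*)$. As $x_t^*$ is a function of $x_t$, Lusin's theorem gives $Y_\delta^*\to x_t^*$ in probability. All these vectors have law $\pi$, so the convergence also holds in $L^2$.

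Almost every $t$ is a Lebesgue point of $t\mapsto F_t\in L^2$. At such a point, Eq.~\eqref{eq:rem} gives
\[
\omega(t+\delta)\le\tfrac12\E|Y_\delta+\varrho-Y_\delta^*|^2=w(Y_\delta)+\tfrac12\delta^2\,\E\ip{x_t-x_t^*}{F_t}+o(\delta^2).
\]
Lemma~\ref{lem:static} now implies
\[
\limsup_{\delta\downarrow0}q_\delta(t)\le2K_v+\Ent(x_t)-\Ent(\pi)+\E\ip{x_t-x_t^*}{F_t}.
\]
Strong convexity gives $-\ip{x-x^*}{\nabla U(x)}\le U(x^*)-U(x)-\frac12|x-x^*|^2$. By Young's inequality and Lemma~\ref{lem:force},
\[
\E\ip{x_t-x_t^*}{F_t}\le\E_\pi U-\E U(x_t)+C\cD .
\]
Since $K_x=\E U(x_t)-\Ent(x_t)-\E_\pi U+\Ent(\pi)$ and $H-K_x\le\cD$, we conclude that $\limsup q_\delta\le-H+C\cD$ almost everywhere. Finally, a change of variables and integration by parts give $\int\chi q_\delta\to\int\chi''\omega$. The reverse Fatou lemma completes the proof.
\end{proof}

\section{Proof of Theorems~\ref{thm:decay} and~\ref{thm:upper}}\label{app:upper}
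\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Invariance is Lemma~\ref{lem:inv}. Fix $\chi_0\in C_c^\infty(0,1)$ with $0\le\chi_0\le1$ and $\int\chi_0\ge1/2$. For $T_0\ge1$, apply Lemma~\ref{lem:second} with $\chi(s)=\chi_0((s-t)/T_0)$. By (F3), $w(x_s)\le H(s)\le H(t)$ on the support of $\chi$. Lemma~\ref{lem:diss} then gives
\[
\frac{T_0}2H(t+T_0)\le\int\chi H\le C\int_t^{t+T_0}\cD+H(t)\int|\chi''|\le CH(t).
\]
For a large universal $T_0$, we obtain $H(t+T_0)\le H(t)/2$.
\end{proof}

To bound the kick rate, we need the initial entropy to be $O(\min\{d,\Lambda\})$.

\begin{lemma}\label{lem:init}
The state in line 5 of Algorithm~\ref{alg} satisfies $H(0)\le7\min\{d,\Lambda\}$.
\end{lemma}

\begin{proof}
Put $K_k=\KL(\law(Y_k)\|\pi)$, $w_k=2w(Y_k)$, $\bar w_k=2w(\bar Y_k)$ and $G_k=\E|g_k|^2$. These are finite for $k\ge1$. Coupling $\bar Y_k$ with $Y_k^*$ and using strong convexity gives
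\[
\bar w_k\le(1-h)w_k-2h\big(\E U(Y_k)-\E_\pi U\big)+h^2G_k .
\]
Add (F5), and use $\bar w_k\le2w_k+2h^2G_k$, to obtain
\[
2hK_k+(1+h/2)\bar w_k\le\bar w_{k-1}+(1+h)h^2G_k .
\]
Normalize $U(x_\star)=0$. Convexity gives $U(x_\star+2u)\ge2U(x_\star+u)$, so $\E_\pi e^{U/2}\le2^d$. Since $|\nabla U|^2\le2LU$, the Donsker--Varadhan inequality gives $G_k\le\sigma^2d+4L(K_k+d)$.

Let $M=\min\{d,\Lambda\}\ge1$. Eq.~\eqref{eq:lambda} implies $4Lh\le1$ and $h(\sigma^2+4L)d\le M$. Therefore
\[
\tfrac34hK_k+(1+h/2)\bar w_k\le\bar w_{k-1}+\tfrac54hM .
\]
As $\bar w_0\le2R^2+2d$, the choice of $k_0$ gives $\bar w_{k_0}\le1+\frac52M$. Summing over the next $\lceil\Lambda\rceil$ steps shows that the average of $K_k$ over these steps is at most $\frac43(1+\frac{15}4M)\le7M$. Relative entropy is convex, and $K_v=K_a=0$ initially, so the claim follows.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $0<\delta\le1/2$. Run Algorithm~\ref{alg} with $T=C\log(\Lambda/\delta)$ and $\ell=C\sqrt{\log(\Lambda/\delta)}$, for suitable constants. The run can be coupled with an exact sample from $\pi$ so that the output equals this sample on an event $\cG$ with $\Pr(\cG)\ge1-\delta$. Moreover, the number $N$ of queries satisfies
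\[
\E[N1_\cG]\le N_*:=C\Lambda\log^{3/2}\big(\Lambda(2+R)/\delta\big).
\]
\end{lemma}

\begin{proof}
The algorithm makes kicks with intensity $\min\{r,\bar r_t\}P_x(dg)$. Adding \emph{extra kicks} with intensity $(r-\bar r_t)_+P_x(dg)$ produces the ideal process. The two agree until the first extra kick. All expectations below refer to the ideal process.

By (F2) and Lemma~\ref{lem:init}, for all $t$,
\begin{equation}\label{eq:mom}
\E|v_t|^2\le Cd,\qquad \E|y_t-x_t|^2\le Chd,\qquad \E|c_t-\nabla U(y_t)|^2\le C\sigma^2d .
\end{equation}
The total kick intensity does not depend on the pilots. Hence, given the whole ideal path, $\hat g_k$ still has law $P_{x_{t_k}}$. We also use
\begin{equation}\label{eq:rlip}
r(v,\Delta+\Delta')\le r(v,\Delta)+|\Delta'|+2|\ip v{\Delta'}| .
\end{equation}

\emph{Extra kicks.} For a fresh $g\sim P_{x_t}$, let $\zeta=(g-\nabla U(x_t))-(\hat g_k-\nabla U(x_{t_k}))$. Given the path, $\zeta$ is centered and sub-Gaussian with parameter $2\sigma^2$. By Eqs.~\eqref{eq:env} and~\eqref{eq:rlip},
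\[
r(v_t,g-c_t)-\bar r_t\le|\zeta|+2|\ip{v_t}\zeta|-\ell\sigma(\sqrt d+|v_t|).
\]
By (F2), the positive part has conditional mean at most $C\sigma(\sqrt d+|v_t|)e^{-\ell^2/C}$. The expected number of extra kicks is thus at most $C\Lambda Te^{-\ell^2/C}\le\delta/2$.

Theorem~\ref{thm:decay} and Pinsker's inequality let us couple the ideal $x_T$ with an exact sample, with failure probability at most $\delta/2$. Let $\cG$ be the event that this coupling succeeds and no extra kick occurs.

\emph{Number of queries.} We have $\E[L(1+2|v_t|)|x_t-x_{t_k}|]\le CLhd\le C\Lambda$. So Eqs.~\eqref{eq:mom} and~\eqref{eq:rlip} give
\[
\E\bar r_t\le C\ell\Lambda+2\E|\ip{v_t}{c_t-\nabla U(y_t)}|+2\E|\ip{v_t}{\nabla U(x_t)-\nabla U(y_t)}| .
\]
For the first inner product, apply (F1) given $(x_t,v_t)$, with reference law $\cA_{x_t}$. For the second, apply (F1) given $(x_t,y_t)$, with reference law $\gamma$. The Cauchy--Schwarz inequality then gives
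\begin{align*}
\E|\ip{v_t}{c_t-\nabla U(y_t)}|&\le C\sigma\sqrt d\,\big(1+\sqrt{K_a(t)}\big),\\
\E|\ip{v_t}{\nabla U(x_t)-\nabla U(y_t)}|&\le CL\sqrt{hd}\,\big(1+\sqrt{H(t)}\big)\le CL\sqrt d .
\end{align*}
By Lemmas~\ref{lem:diss} and~\ref{lem:init}, $\int_0^TK_a\le H(0)/\Lambda\le7$. Therefore $\int_0^T\E\bar r_t\,dt\le C\ell\Lambda T$. The pilots and anchors use at most $C\Lambda T$ queries in expectation, and the initialization uses at most $k_0+\lceil\Lambda\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The vector $\nabla f(\theta)+n\nabla_\theta G(\theta,z)$ estimates $\nabla V(\theta)$ without bias, and its noise is sub-Gaussian with parameter $n\beta$.

We use a truncation argument in both parts. Suppose a run makes $N$ queries, and an event $\cG$ satisfies $\Pr(\cG^c)\le\epsilon/2$ and $\E[N1_\cG]\le\bar N$. Stop the run with an arbitrary output if it would exceed $2\bar N/\epsilon$ queries. By Markov's inequality, the probability that $\cG$ occurs and the run is stopped is at most $\epsilon/2$. The expected cost of the truncated run is at most $2\bar N$.

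(a) The substitution $x=\sqrt\alpha\,\theta$ gives the normalized problem with $L=\kappa$ and $\sigma^2=\kappa n$. Apply Lemma~\ref{lem:cost} with $\delta=\epsilon/2$ and truncate.

(b) Consider the exact proximal sampler with $\eta=1/(3\beta)$. By (F6), it has total variation error at most $\epsilon/4$ after $m=\lceil C\kappa\log((2+H_0)/\epsilon)\rceil$ rounds. Each potential $V+\frac{3\beta}2|\cdot-p|^2$ is $2\beta$-strongly convex and $4\beta$-smooth. After scaling by $\sqrt{2\beta}$, it gives the normalized problem with $L=2$ and $\sigma^2=n/2$. Thus $\Lambda\le C(n+\sqrt{nd})$.

We start Algorithm~\ref{alg} at the image of $p$. Its distance from the minimizer is at most $|\nabla V(p)|/\sqrt{2\beta}$. Along the exact chain, (F3), (F6) and $\E_{\pi_V}|\nabla V|^2\le\beta d$ give
\[
\E|\nabla V(p)|^2\le3\big(\beta d+2\beta^2H_0/\alpha+\beta^2\eta d\big)=\beta(4d+6\kappa H_0).
\]
Take $\delta=\epsilon/(8m)$ and $R^2=(2d+3\kappa H_0)/\delta$. In each round of the exact chain, the distance exceeds $R$ with probability at most $\delta$.

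Couple the two chains round by round using Lemma~\ref{lem:cost}. Let $\cG$ be the event that every distance is at most $R$ and every event supplied by that lemma occurs. Then $\Pr(\cG^c)\le2m\delta=\epsilon/4$, the chains agree on $\cG$, and $\E[N1_\cG]\le mN_*$. After truncation, the total error is at most $\epsilon$ and the cost is at most $2mN_*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $b=\beta/n$. For $a\in\R^d$ and an orthogonal projection $Q$, take
\[
\nu=\cN(a,bQ),\qquad G(\theta,z)=\ip\theta z-\tfrac b2\theta^\top Q\theta,\qquad f(\theta)=\tfrac\alpha2|\theta|^2 .
\]
Then $Z(\theta)=e^{\ip a\theta}$ and $p_\theta=\cN(a+bQ\theta,bQ)$. Every simulation returns a sample from $\cN(a,bQ)$, whatever the query, and $\pi_V=\cN(-na/\alpha,I/\alpha)$. Put $m=na/\sqrt\alpha$ and $\sigma^2=\kappa n\ge1$. The assumptions hold with starting point $0$ whenever $|m|\le R$. After rescaling, the algorithm sees independent $X_i\sim\cN(m,\sigma^2Q)$ and must sample from $\cN(m,I)$.

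Let $M$ be its cost. For any integer $N\ge\lfloor20M\rfloor$, stop it after $N$ simulations. By Markov's inequality, this gives a randomized function of $X_1,\dots,X_N$ with error at most $0.15$.

\paragraph{The term $\sigma^2$.} Take $Q=I$ and $m\in\{0,(4,0,\dots,0)\}$. The two targets are at total variation distance at least $0.95$, so the two output laws are at distance at least $0.65$. By Pinsker's inequality, the laws of the data are at distance at most $2\sqrt N/\sigma$. Hence $20M\ge\sigma^2/10$. Here $G$ is the same for both instances, and $z$ is determined by the query and the response. This proves the last claim of the theorem.

\paragraph{The term $\sigma\sqrt d$.} Let $c_0>0$ be a small universal constant. If $\sigma>c_0\sqrt d/2$, the previous bound suffices. Otherwise $d$ is large. By fixing the last coordinate if necessary, we may assume that $d$ is even and $\sigma\le c_0\sqrt d$. Suppose, for a contradiction, that error $0.15$ is attained with $N=\lceil c_0\sigma\sqrt d\rceil$ samples. Then
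\[
\sigma^2\le N\le2c_0\sigma\sqrt d\le d/4,\qquad \tau:=\sigma^2/N\le1 .
\]

Draw $Q$ uniformly among projections of rank $d/2$, and independently draw $m\sim\cN(0,10^4dI)$. Then $|m|\le R$ with probability at least $0.99$. Let $\bar X$ be the sample mean and $e=\bar X-m$. Given $Q$, the vector $e\sim\cN(0,\tau Q)$ is independent of the residuals $X_i-\bar X$.

Shifting the prior of $m$ by $e$ changes it by at most $|e|/(200\sqrt d)$ in total variation. So, at a cost of $0.01$ in probability, we may treat $\bar X$ as independent of $Q$, $e$ and the residuals. The output minus $m$ is then $e+W$, where $W$ is a function of the residuals and independent randomness. Put $J=2Q-I$ and define the test set
\[
\mathcal T_Q=\{u\in\R^d:\ |u|^2\le2d,\ u^\top Ju\le10\sqrt d\}.
\]
Since $\operatorname{tr}J=0$ and $J^2=I$, Chebyshev's inequality gives $\gamma(\mathcal T_Q)\ge0.9$. The assumed accuracy therefore implies
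\begin{equation}\label{eq:test}
\Pr(e+W\in\mathcal T_Q)\ge0.99\,(0.9-0.15)-0.01>0.7 .
\end{equation}

The residuals span a subspace $\mathcal V$ of the range of $Q$, of dimension $k=N-1$. By rotation invariance, given the residuals and $W$, the range of $Q$ is uniform among the $d/2$-dimensional subspaces containing $\mathcal V$. Write $W=W_{\mathcal V}+W_\perp$. Then
\[
W^\top JW=|W_{\mathcal V}|^2+|W_\perp|^2(2\xi-1),\qquad \xi\sim\mathrm{Beta}\Big(\frac{d-2k}4,\frac d4\Big).
\]
The variable $2\xi-1$ has mean $-k/(d-k)$ and variance at most $3/d$. Given $(Q,W)$, the variable $\ip eW$ is centered with variance at most $|W|^2$. By Chebyshev's inequality, the following hold together with probability at least $0.9$, where $C$ does not depend on $c_0$:
\[
\frac{\tau d}4\le|e|^2\le d,\qquad |\ip eW|\le C|W|,\qquad W^\top JW\ge-C|W|^2\Big(\frac Nd+\frac1{\sqrt d}\Big).
\]
Suppose that these hold and that $|e+W|^2\le2d$. Then $|W|\le3\sqrt d$. Since $Je=e$,
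\[
(e+W)^\top J(e+W)\ge\frac{\tau d}4-C(N+\sqrt d)\ge\Big(\frac1{8c_0}-3C\Big)\sigma\sqrt d>10\sqrt d
\]
for small enough $c_0$. Thus $\Pr(e+W\in\mathcal T_Q)\le0.1$, which contradicts Eq.~\eqref{eq:test}. We conclude that $20M\ge c_0\sigma\sqrt d$. Combining the two bounds and substituting $\sigma^2=\kappa n$ proves the theorem. \qed

\end{document}
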